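# THE NUMBER OF MOST INFORMATIVE COMPONENTS NEEDED TO MATCH A NONLINEAR CODE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Most informative component analysis (MICA) summarizes a random vector in $\mathbb R^p$ by $d$ linear combinations and reconstructs it nonlinearly. We determine how much is lost by requiring the summary to be linear. The benchmark is the best code with $N$ values and an unrestricted encoder. Over all distributions with finite variance, the largest ratio of the MICA error to the benchmark error is $(1-d/p)N^{(2+o(1))/d}$, as $d\to\infty$ with $d<p$ and $\log N/\log p\to\infty$. The number of components that matches the benchmark for every distribution is of order $\min\{p,\sqrt{p\log N},\sqrt{N\log N}\}$ for all $p$ and $N\ge2$. It is asymptotic to $\sqrt{2p\log N}$ when $\log p\ll\log N\ll p$. Upper bounds follow for principal curves of finite length and for autoencoders with a bounded code and a Lipschitz decoder. The results concern population errors and jointly chosen components. We show that they fail for components fitted one at a time.

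*Key words and phrases:* Aggregation, compressed sensing, dimension reduction, principal curve, vector quantization.

## 1. Introduction

Principal component analysis (PCA), which goes back to Pearson (1901), is linear in two respects. It summarizes $X\in\mathbb R^p$ by linear combinations, and it reconstructs $X$ linearly from them. The principal curves of Hastie and Stuetzle (1989), the autoassociative networks of Kramer (1991), and clustering methods drop both restrictions. They can explain much more variation, but their summaries are complicated functions of the variables.

Jing, Lei, and Xia (2014) proposed to drop only the second restriction. Their most informative components (MICs) are the linear combinations $B^\top X$ from which $X$ is best predicted by an arbitrary function. They recommended MICA as an interpretable alternative to the fully nonlinear methods. This raises a question that their paper does not answer: how many linear components does it take to do as well as a fully nonlinear method? Data lying exactly on a manifold need only an injective projection; see Eftekhari and Wakin (2015) and Pottier, Lesueur, and Thorin (2026). For general data, compressed sensing gives errors within a constant factor of the nonlinear error (Jalali and Maleki (2016); Jalal et al. (2021)). A constant factor says little about explained variation. If a nonlinear method explains half of the variation, then twice its error is attained by explaining nothing.

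We answer the question, at the population level, for all distributions with finite variance. The nonlinear method is taken to be an arbitrary code with $N$ values. We find the order of the required number of components for all $p$ and $N$. When $p\to\infty$ and $N$ grows faster than every power of $p$, we also find the leading constant. The upper bound comes from a new reconstruction rule, and the lower bound holds for components optimized for the distribution. We also show that the sequential version of MICA can lose essentially the whole advantage over PCA. Proofs are in the Appendix.

## 2. Definition of the Price of Linear Components

Throughout, $E\|X\|^2<\infty$ and $\Sigma=\mathrm{Var}(X)$. Logarithms are natural. The letters $C,C_1$ denote absolute positive constants and $C_\epsilon$ a constant depending only on $\epsilon$; their values may change between statements. For a $p\times d$ matrix $B$, let

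$$\mathcal E(B)=E\|X-E(X|B^\top X)\|^2,\qquad M_d(X)=\inf_B\mathcal E(B).$$

This is the error of the first $d$ MICs in the joint definition of Jing, Lei, and Xia (2014). It is nonincreasing in $d$ and vanishes for $d\ge p$. For $d<p$ the infimum may be restricted to $B$ with orthonormal columns.

A code with $N$ values maps $X$ by any rule to one of $N$ labels and assigns a point to each label. The least possible error is the $N$-means error

$$Q_N(X)=\inf_{c_1,\dots,c_N}E\min_{i\le N}\|X-c_i\|^2 .$$

We measure the price of linear components by

$$\Lambda(p,d,N)=\sup_{X:\,Q_N(X)>0}\frac{M_d(X)}{Q_N(X)},$$

and by the least $d\ge1$, denoted $d^*(p,N)$, such that $M_d(X)\le Q_N(X)$ for every $X$ in $\mathbb R^p$.

**Theorem 1.** *Let $0<\epsilon\le1$.*

(a) *If $C\epsilon^{-5}\le d<p$, then for every $X$ and every $N\ge1$,*

$$M_d(X)\le\Big(1-\frac dp\Big)\exp\Big\{\frac{2(1+\epsilon)\log N+C\epsilon^{-4}\log d}{d}\Big\}\,Q_N(X).\tag{2.1}$$

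*The same bound holds for the mean of $\mathcal E(B)$ over a uniformly random $d$-dimensional subspace.*

(b) *If $1\le d<p$ and $N\ge p^{C_\epsilon}$, then some mixture of $N$ spherical normal distributions satisfies*

$$M_d(X)\ge\Big(1-\frac dp\Big)N^{2(1-\epsilon)/d}\,Q_N(X).$$

*Consequently, as $d\to\infty$ with $d<p$ and $\log N/\log p\to\infty$,*

$$\Lambda(p,d,N)=\Big(1-\frac dp\Big)N^{(2+o(1))/d}.\tag{2.2}$$

The factor $N^{2/d}$ is the loss from not knowing the label. The factor $1-d/p$ is the gain from observing $d$ coordinates exactly. Balancing them gives the number of components.

**Theorem 2.** (a) *For all $p\ge1$ and $N\ge2$,*

$$C^{-1}\le\frac{d^*(p,N)}{\min\{p,\ \sqrt{p\log N},\ \sqrt{N\log N}\}}\le C .$$

(b) *If $p\to\infty$ and $\log N/\log p\to\infty$, then $d^*(p,N)/d_0\to1$, where $d_0\in(0,p)$ solves*

$$d_0\log\frac p{p-d_0}=2\log N .$$

*If also $\log N=o(p)$, then $d^*(p,N)\sim\sqrt{2p\log N}$.*

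For $X\sim N(0,I_p)$, the rate-distortion bound gives $Q_N\ge pN^{-2/p}\ge p-2\log N$ (Cover and Thomas (2006)), so $\lceil2\log N\rceil$ components suffice. The worst case $\sqrt{2p\log N}$ is the geometric mean of $2\log N$ and $p$. Theorem 2(a) also contains a dimension-free statement about clustering. Identifying the nearest of $N$ centers can take $N-1$ linear combinations, but $C\sqrt{N\log N}$ of them always explain as much variation as the clustering does.

Jing, Lei, and Xia (2014) work with standardized variables. Every covariance matrix can be rotated to have a constant diagonal, and our comparisons are invariant under rotation and rescaling of $X$. All the examples below can therefore be standardized.

## 3. Connection with Other Approaches

The upper bound extends to methods with continuous summaries. Write $K(\nu,\pi)$ for the Kullback-Leibler divergence of $\nu$ from $\pi$.

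**Corollary 1.** *Let $p\ge2$, $0<\epsilon\le1$ and $e_0>0$. Suppose that one of the following holds.*

(i) *There are an $L$-Lipschitz map $f$ from the unit ball of $\mathbb R^q$ to $\mathbb R^p$ and a measurable encoder $g$ into that ball with $E\|X-f(g(X))\|^2\le e_0$. In this case put $K_0=q\log(1+4pL/\sqrt{e_0})$.*

(ii) *A random code $\vartheta$ has conditional law $\nu_x$ given $X=x$, with $K(\nu_x,\pi_0)\le K_0$ for almost every $x$ and a fixed law $\pi_0$. Some measurable $f$ satisfies $E\|X-f(\vartheta)\|^2\le e_0$.*

*Then $M_d(X)\le e_0$ whenever $d^2\ge p\{2(1+\epsilon)K_0+C_\epsilon\log p\}$.*

Case (i) covers principal curves of length $2L$, with $q=1$, and autoassociative networks with a bounded code. Case (ii) covers variational autoencoders (Kingma and Welling (2014)) whose divergence term is uniformly bounded, with no smoothness condition.

The closest earlier work is in compressed sensing. Wu and Verdú (2012) compared optimal linear and nonlinear encoders for vectors with independent and identically distributed coordinates. Recovery within a constant factor of the distance to a model was studied by Cohen, Dahmen, and DeVore (2009) for sparse vectors and by Bora et al. (2017) for generative models. Jalal et al. (2021) treated arbitrary distributions by posterior sampling. Their guarantee is optimal up to constant factors in the error and, for Gaussian designs, a logarithmic factor in the number of measurements.

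Jalali and Maleki (2016) considered an arbitrary code and selected the code point that best fits the measurements. For $d\gg\log N$, their Theorem 1 bounds the squared error with high probability by $1+O(\sqrt{\log N/d})$ times that of the code. Balancing such a factor against $1-d/p$ leads only to $d\asymp p^{2/3}(\log N)^{1/3}$. Makarychev, Makarychev, and Razenshteyn (2019) showed that random projections approximately preserve clustering costs, which is a different requirement from reconstruction.

In regression, combining $N$ candidates instead of selecting one improves a remainder of order $\sqrt{\log N/d}$ to order $\log N/d$, where $d$ is the sample size; see Audibert (2007), Lecué and Rigollet (2014), and Mendelson (2017). Price and Woodruff (2011) found the analogous effect in sparse recovery. The order $\sqrt{p\log N}$ of our upper bound could be anticipated from these results. To our knowledge, the formula (2.2) and the determination of $d^*$ are new.

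## 4. Reconstruction from the Components

We prove a stronger form of (2.1) that holds at each point $x$. Let $A$ be a $d\times p$ matrix with independent $N(0,1)$ entries. Fix a probability measure $\pi$ on $\mathbb R^p$, such as the uniform distribution on the code points, and a number $\tau>0$. Put

$$\eta=\epsilon/8,\quad\theta=1-\eta,\quad\alpha=\theta^2,\quad h=\lceil16\eta^{-3}\rceil,\quad n=\lceil\eta d\rceil,\quad k=d-n .$$

The first $k$ rows of $A$ are divided into slowly growing blocks. Set $k_{-1}=0$, $k_0=h$ and

$$k_j=\min\{k,\ k_{j-1}+\lfloor k_{j-1}/h\rfloor\},$$

and stop at the first $m$ with $k_m=k$. Block $A_j$ consists of rows $k_{j-1}+1,\dots,k_j$ and has $b_j=k_j-k_{j-1}$ rows. Let $\Pi_j$ be the projection onto the orthogonal complement of the first $k_j$ rows. Its rank is $p_j=p-k_j$, and $\Pi_{-1}=I$. Define

$$S_j(c)=\frac\tau p+\sum_{i=0}^j\frac{\|A_i\Pi_{i-1}(x-c)\|^2}{p_{i-1}} .$$

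This can be computed from $A$ and $Ax$, because the earlier blocks determine $x-\Pi_{i-1}x$. The reconstruction has two steps.

*Step 1.* For $j=0,\dots,m$, draw one point $c_j$ from the distribution proportional to $S_j(c)^{-\alpha k_j/2}\pi(dc)$, using fresh randomness each time. Let $V_j$ be the affine hull of $c_0,\dots,c_j$.

*Step 2.* Among the points $y$ with $Ay=Ax$, let $\hat x$ minimize $\min_{z\in V_m}\|\Pi_m(y-z)\|$.

**Theorem 3.** *Let $0<\epsilon\le1$ and $C\epsilon^{-5}\le d<p$. For every $x\in\mathbb R^p$ and every probability measure $\nu$,*

$$E\|x-\hat x\|^2\le\Big(1-\frac dp\Big)\exp\Big\{\frac{2(1+\epsilon)K(\nu,\pi)+C\epsilon^{-4}\log d}{d}\Big\}\Big\{\tau+\int\|x-c\|^2\nu(dc)\Big\},$$

*where the expectation is over $A$ and the draws.*

The rule uses $O(\epsilon^{-3}\log d)$ draws and needs no knowledge of the distance from $x$ to the code. The idea is that a point $c$ can fit a new block unusually well only if adding it to $V_{j-1}$ brings that space closer to $x$. One quantity controls both effects. For a unit vector $u$, let

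$$\Phi(v,u)=\eta\|v\|^2+\theta(u^\top v)^2 .$$

**Lemma 1.** *Let $G$ have $b$ independent standard normal rows, and let $v\ne0$ and $s>0$. Then*

$$\ell=s^{-b}\exp\Big\{-\frac{\|Gv\|^2}{2s^2}+\frac{\|Gu\|^2}2\Big\}$$

*satisfies $E\ell^\theta\le\Phi(v,u)^{-\theta b/2}$.*

**Lemma 2.** *Let $r\ne0$ and $u=r/\|r\|$, and let $\tilde r$ be the point of least norm in the affine hull of $r$ and $v$. Then*

$$\|\tilde r\|^2/\|r\|^2\le\{\Phi(v,u)/\|r\|^2\}^\eta .$$

The next two lemmas give the exact factor $1-d/p$. The first shows that the improvement in Lemma 2 survives a random projection. The second evaluates Step 2.

**Lemma 3.** *Let $\Pi$ project onto a uniformly random subspace of codimension $b$ in $\mathbb R^P$. Let $r\neq0$, $\tilde r\perp r-\tilde r$ and $\kappa=\|\tilde r\|^2/\|r\|^2$. If $1\le b\le T\le P/16$, then*

$$E\big(\|\Pi\tilde r\|^2/\|\Pi r\|^2\big)^T\le2\kappa^{T/2}.$$

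**Lemma 4.** *Let $\mathcal V\subset\mathbb R^P$ be a subspace of dimension $m'$ and let $r\perp\mathcal V$. Let $G$ be an $n\times P$ standard normal matrix with $m'+2\le n<P$. The point $w\in\ker G$ that minimizes the distance from $w+r$ to $\mathcal V$ is almost surely unique, and*

$$E\|w\|^2=\frac{P-n}{P-m'}\cdot\frac{n-1}{n-m'-1}\,\|r\|^2 .$$

**Remark 1.** Tempered posteriors and the use of $K(\nu,\pi)$ are standard; see Catoni (2004) and Zhang (2006). Lemma 2 is a multiplicative relative of the greedy step of Jones (1992), and $\Phi$ resembles the Q-aggregation criterion of Dai, Rigollet, and Zhang (2012). The new feature is that Lemmas 1 and 2 involve the same $\Phi$, whatever the scale $s$. It therefore cancels, and the leading constant is preserved.

## 5. Least Favorable Distributions

The lower bounds use mixtures $X=c+\xi$, where $c$ takes at most $N$ values and $\xi\sim N(0,I_p)$ is independent of $c$. Then $0<Q_N(X)\le p$. For $B$ with orthonormal columns, put $\Pi_B=I-BB^\top$. Since $\Pi_B\xi$ is independent of $(c,B^\top X)$,

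$$\mathcal N(B):=E\|E(X|B^\top X)-BB^\top X\|^2=E\|\Pi_BE(c|B^\top X)\|^2,$$

and

$$\mathcal E(B)=E\|\Pi_BX\|^2-\mathcal N(B).\tag{5.1}$$

MICA chooses $B$ with knowledge of the distribution, so $\mathcal N(B)$ must be small for all $B$ at once.

**Lemma 5.** *Let $0<\delta\le1/2$, $1\le d<p$ and $N\ge p^{C_\delta}$. Let $\lambda>0$ satisfy $(1+\lambda)^{d/2}\le N^{1-\delta}$, and put $\zeta=N^{-\delta^3/4}$. Then there is a mixture as above with*

$$\|\Sigma-(1+\lambda)I\|_{\rm op}\le\zeta\lambda\qquad\text{and}\qquad\sup_B\mathcal N(B)\le\zeta\lambda .$$

The proof uses random normal centers. It adapts the soft covering argument of Wyner (1975), with the moment calculation of Arimoto (1973) and the kind of strong concentration observed by Cuff (2016).

For smaller $N$ we use an explicit mixture. Its centers are the sparse coefficient vectors of Joseph and Barron (2012), with signs. The argument is a capacity bound, as in Price and Woodruff (2011).

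**Example 1.** Let $p=lt$ with $t\ge8$, and divide the coordinates into $l$ groups of size $t$. In each group, $c$ has one nonzero coordinate, equal to $\pm\sqrt{t\lambda}$. Positions and signs are independent and uniform. Thus $N=(2t)^l$, $Ec=0$ and $\Sigma=(1+\lambda)I$.

Let $Y=B^\top X$, and let $I_i$ be the mutual information between $Y$ and the $i$th group of $c$. The groups are independent, so

$$\sum_iI_i\le I(c;Y)\le\frac d2\log(1+\lambda)\le\frac{d\lambda}2 .$$

The squared norm of the $i$th group of $E(c|Y)$ is at most $t\lambda$ times the largest posterior probability for that group. By Fano's inequality, this probability has mean at most $(I_i+\log2)/\log(2t)$. Hence

$$\mathcal N(B)\le p\lambda\Big(\frac{d\lambda}{2\log N}+\frac14\Big).$$

Suppose $d\le p/4$ and $8d^2<p\log N$, and take $\lambda=(\log N)/(2d)$. By (5.1),

$$M_d(X)\ge(p-d)(1+\lambda)-\frac{p\lambda}2\ge p-d+\frac{p\lambda}4>p\ge Q_N(X).$$

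## 6. Proportions of Variation Explained by Sequential Components

Jing, Lei, and Xia (2014) replace the joint minimization by a projection pursuit recursion,

$$R_0=X,\qquad R_j=R_{j-1}-E(R_{j-1}|\beta_j^\top X),\tag{6.1}$$

in which each unit vector $\beta_j$ minimizes $E\|R_j\|^2$. The guarantees of Section 2 fail for this recursion, however the directions are chosen.

**Theorem 4.** *For every $p\ge C$ there is a finite normal mixture in $\mathbb R^p$ with the following properties.*

(a) *For some $d\le C\log p$, $\ M_d(X)\le(2/p)\,\mathrm{tr}\,\Sigma$.*

(b) *For all $j\le p$ and all unit vectors $\beta_1,\dots,\beta_j$ in* (6.1),

$$E\|R_j\|^2\ge\Big(1-\frac{j+1}p\Big)\mathrm{tr}\,\Sigma .$$

The first $j$ principal components always explain a proportion at least $j/p$ of the variation. In this example $j$ sequential MICs explain at most $(j+1)/p$, while $C\log p$ joint MICs explain at least $1-2/p$.

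## 7. Conclusion

Jointly chosen linear components with a nonlinear reconstruction can match any code with $N$ values, for every distribution with finite variance. When $\log p\ll\log N\ll p$, the number required in the worst case is asymptotically $\sqrt{2p\log N}$. Joint reconstruction is essential for this.

Some questions remain. We have not found the leading constant of $d^*$ when $N$ is only polynomial in $p$. A direct implementation of Step 1 evaluates all $N$ code points. Finally, Theorem 3 applies to any code already fitted to training data, but it does not address the estimation of the optimal $B$ from a sample.

## Appendix: Proofs

**Proof of Lemma 1.** By independence of the rows it suffices to take $b=1$. The matrix $I+\theta vv^\top/s^2-\theta uu^\top$ is positive definite, and its determinant is

$$\Big(1+\frac{\theta\|v\|^2}{s^2}\Big)(1-\theta)+\frac{\theta^2(u^\top v)^2}{s^2}=\eta+\theta\frac\Phi{s^2}\ge\Big(\frac\Phi{s^2}\Big)^\theta .$$

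The last step is the weighted arithmetic-geometric mean inequality. Therefore $E\ell^\theta\le s^{-\theta}(\Phi/s^2)^{-\theta/2}=\Phi^{-\theta/2}$. ∎

**Proof of Lemma 2.** Take $\|r\|=1$. Let $t=u^\top v$ and $a=\|v-tu\|$, so that $\Phi=t^2+\eta a^2$. If $a=0$, then either $\tilde r=0$, or $v=r$ and $\Phi=1$. If $a>0$, then $\|\tilde r\|^{-2}=1+(1-t)^2/a^2$. Substituting $\eta a^2=\Phi-t^2$ gives

$$(1-t)^2\Phi-\eta a^2(1-\Phi)=(\Phi-t)^2\ge0 .$$

Hence $\|\tilde r\|^{-2}\ge1-\eta+\eta/\Phi\ge\Phi^{-\eta}$. ∎

**Proof of Lemma 3.** We may assume $0<\kappa<1$ and that $r=u$ is a unit vector. Then $\tilde r=\sqrt\kappa\,(\sqrt\kappa\,u+\sqrt{1-\kappa}\,w)$ for a unit vector $w\perp u$. By invariance we may fix $\Pi$ and let $(u,w)$ be a uniformly random orthonormal pair. Put $U=\|\Pi u\|^2$ and write the ratio in the lemma as $\kappa F$. Then

$$F\le\frac1U\qquad\text{and}\qquad F\le\kappa+\frac{1-\kappa+2\sqrt{\kappa(1-\kappa)}\;w^\top\Pi u}{U}.$$

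Given $u$, the vector $w$ is uniform on a unit sphere in dimension $P-1$, so $E(e^{a^\top w}|u)\le\exp[\|a\|^2/\{2(P-1)\}]$. On the event $U\ge4/5$, the inequality $F^T\le e^{T(F-1)}$ gives

$$E(F^T|u)\le\exp\Big\{\frac{T(1-\kappa)}4+\frac{5T^2(1-\kappa)}{2(P-1)}\Big\}\le e^{T(1-\kappa)/2}\le\kappa^{-T/2}.$$

For the other event, let $i=\lceil2T\rceil\le3T$. The variable $U$ has the Beta$((P-b)/2,\,b/2)$ distribution, and $P-b-2i\ge9b$. Thus

$$EU^{-i}=\prod_{j=1}^i\frac{P-2j}{P-b-2j}\le\Big(\frac{10}9\Big)^i,$$

and $E(F^T;\,U<4/5)\le(4/5)^{i/2}EU^{-i}\le(80/81)^{i/2}\le1$. Altogether, $E(\kappa F)^T\le\kappa^T(\kappa^{-T/2}+1)\le2\kappa^{T/2}$. ∎

**Proof of Lemma 4.** Write $w=(w_1,w_2)$ and $G=(G_1,G_2)$ in orthonormal coordinates for $\mathcal V\oplus\mathcal V^\perp$. Let the $n-m'$ rows of $O$ be an orthonormal basis of the orthogonal complement of the column space of $G_1$. Then $Gw=0$ is equivalent to

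$$OG_2w_2=0,\qquad w_1=-(G_1^\top G_1)^{-1}G_1^\top G_2w_2 .$$

The distance to be minimized is $\|w_2+r\|$, so $-w_2$ is the projection of $r$ onto $\ker(OG_2)$. This kernel is a uniformly random subspace of $\mathcal V^\perp$ of dimension $P-n$, independent of $G_1$. Hence $E\|w_2\|^2=\|r\|^2(P-n)/(P-m')$.

Given $G_1$, the matrices $G_1^\top G_2$ and $OG_2$ are independent. By the formula for the mean of an inverse Wishart matrix,

$$E\|w_1\|^2=E\,\mathrm{tr}(G_1^\top G_1)^{-1}\;E\|w_2\|^2=\frac{m'}{n-m'-1}E\|w_2\|^2 .$$

Adding the two terms completes the proof. ∎

**Proof of Theorem 3.** Write $K=K(\nu,\pi)$ and $\sigma^2=\int\|x-c\|^2\nu(dc)$, and assume both are finite.

*The block sizes.* For $1\le j<m$ we have $k_j\ge\{1+1/(2h)\}k_{j-1}$, so $m\le3h\log d$. If $d\ge C\epsilon^{-5}$ with $C$ large, then

$$k\ge2h,\qquad n\ge2m+2,\qquad\alpha k\ge(1-4\eta)d\ge d/(1+\epsilon).\tag{A.1}$$

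Every $p_j$ is at least $n\ge\eta d$, and $b_j\le k_{j-1}/h$ for $j\ge1$. Hence

$$1\le b_j\le\min\{\eta k_j/2,\ \eta^2p_{j-1}/16\},\qquad1\le j\le m.\tag{A.2}$$

*The potential.* Let $\mathcal F_j$ be generated by $A_0,\dots,A_j$ and $c_0,\dots,c_j$. Let $r_j$ be the point of least norm in $\{\Pi_j(x-z)/\sqrt{p_j}:z\in V_j\}$. Put $\rho_j=\|r_j\|$ and $u_j=r_j/\rho_j$. If $\rho_j=0$, let $u_j$ be any $\mathcal F_j$-measurable unit vector in the range of $\Pi_j$. For $j\ge1$ put

$$\chi_j=\|A_ju_{j-1}\|^2,\qquad D_j=\frac{p_{j-1}}{p_j}\|\Pi_ju_{j-1}\|^2 .$$

Define a measure on pairs $(c,s)$ with $s>0$ by

$$\mu_j(dc,ds)=s^{-\alpha k_j}\exp\Big\{-\frac{\alpha S_j(c)}{2s^2}\Big\}\frac{ds}s\,\pi(dc).$$

With $\gamma_j=\alpha k_j/2$, its marginal in $c$ is

$$\tfrac12\Gamma(\gamma_j)(2/\alpha)^{\gamma_j}S_j(c)^{-\gamma_j}\pi(dc).\tag{A.3}$$

The total mass $Z_j$ is finite and positive, and $c_j$ is drawn from (A.3) divided by $Z_j$. Let

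$$W_j=Z_j\,\rho_j^{\alpha k_j}H_j,\qquad H_j=\prod_{i=1}^je^{\alpha\chi_i/2}D_i^{-\alpha k_i/2},\qquad H_0=1 .$$

We claim that

$$EW_m\le2^{m+h+1}.\tag{A.4}$$

Write $\rho_j(c)$ for the value of $\rho_j$ when $c_j=c$. Since $H_j$ does not depend on $c_j$, averaging $W_j$ over the draw of $c_j$ gives $H_j\int\rho_j(c)^{\alpha k_j}d\mu_j$.

*The first block.* With $v=(x-c)/\sqrt p$ we have $\rho_0(c)^2\le2\|v\|^2$ and $S_0(c)\ge\|A_0v\|^2$. Points with $v=0$ contribute nothing. For the others, take the expectation over $A_0$ and substitute $t=\|v\|/s$. This gives

$$EW_0\le2^{h/2}\int_0^\infty\frac{t^{\alpha h}}{(1+\alpha t^2)^{h/2}}\frac{dt}t\le2^{h/2}\Big\{\frac1{\alpha h}+\frac{\alpha^{-h/2}}{(1-\alpha)h}\Big\}\le2^{h+1}.$$

*The later blocks.* Fix $j\ge1$ and condition on $\mathcal F_{j-1}$. If $\rho_{j-1}=0$, then $W_j=0$. Otherwise fix $(c,s)$ and write

$$b=b_j,\qquad r=r_{j-1},\qquad u=u_{j-1},\qquad v=\Pi_{j-1}(x-c)/\sqrt{p_{j-1}}.$$

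Let $\ell$ be as in Lemma 1 with $G=A_j$, and put $\Delta=\rho_j(c)^2/(D_j\rho_{j-1}^2)$. Since $S_j(c)=S_{j-1}(c)+\|A_jv\|^2$,

$$E(W_j|\mathcal F_{j-1})=H_{j-1}\,\rho_{j-1}^{\alpha k_j}\int E\big(\ell^\alpha\Delta^{\alpha k_j/2}\big)\,d\mu_{j-1},\tag{A.5}$$

where the inner expectation is over $A_j$.

Let $\tilde r$ be as in Lemma 2 and $\kappa=\|\tilde r\|^2/\|r\|^2$. When $c_j=c$, both $r$ and $\tilde r$ have the form $\Pi_{j-1}(x-z)/\sqrt{p_{j-1}}$ with $z\in V_j$. As $\Pi_j\Pi_{j-1}=\Pi_j$, it follows that

$$\Delta\le\min\{1,\ \|\Pi_j\tilde r\|^2/\|\Pi_jr\|^2\}.$$

The range of $\Pi_j$ is a uniformly random subspace of codimension $b$ in the range of $\Pi_{j-1}$. Take $T=\alpha b/\eta^2$. By (A.2), $b\le T\le p_{j-1}/16$ and $\eta T\le\alpha k_j/2$. If $v=0$, then $\Delta=0$. If $v\ne0$, Hölder's inequality and Lemmas 1, 3 and 2 give

$$\begin{aligned}E\big(\ell^\alpha\Delta^{\alpha k_j/2}\big)&\le E\big(\ell^{\theta^2}\Delta^{\eta T}\big)\le(E\ell^\theta)^\theta(E\Delta^T)^\eta\\&\le2\,\Phi^{-\alpha b/2}\kappa^{\eta T/2}\\&\le2\,\Phi^{-\alpha b/2}\big(\Phi/\rho_{j-1}^2\big)^{\eta^2T/2}=2\rho_{j-1}^{-\alpha b}.\end{aligned}$$

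Substitution in (A.5) yields $E(W_j|\mathcal F_{j-1})\le2W_{j-1}$. This proves (A.4).

*The distance to $V_m$.* Put $\gamma=\alpha k/2\ge4$ and $\bar S=\int S_m\,d\nu$. Two applications of Jensen's inequality give

$$\int S_m^{-\gamma}d\pi\ge\exp\Big\{-K-\gamma\int\log S_m\,d\nu\Big\}\ge e^{-K}\bar S^{-\gamma}.$$

Also $\Gamma(\gamma)\ge\sqrt{2\pi/\gamma}\,(\gamma/e)^\gamma$ and $2/\alpha=k/\gamma$. By (A.3), $Z_m\ge d^{-1/2}e^{-K}\{k/(e\bar S)\}^\gamma$. With $\chi=\sum_{i=1}^m\chi_i$, the definition of $W_m$ now gives

$$\rho_m^2\le(\sqrt d\,e^K)^{1/\gamma}\cdot W_m^{1/\gamma}\cdot e^{1-\chi/k}\cdot\prod_{i=1}^mD_i^{k_i/k}\cdot\frac{\bar S}k.\tag{A.6}$$

We bound the $L^4$ norm, written $|\cdot|_4$, of each of the four random factors.

First, (A.4) and $\gamma\ge4$ give $|W_m^{1/\gamma}|_4\le2^{(m+h+1)/\gamma}$.

Second, $\chi_i$ is chi-squared with $b_i$ degrees of freedom given $\mathcal F_{i-1}$, so $\chi$ is chi-squared with $k-h$ degrees of freedom. Hence

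$$|e^{1-\chi/k}|_4=e\,(1+8/k)^{-(k-h)/8}\le e^{(h+8)/k}.$$

Third, let $\psi(t)=(1+2/t)(1+4/t)(1+6/t)\le(1+3/t)^4$. Given $\mathcal F_{i-1}$, the variable $D_i$ is a Beta$(p_i/2,\,b_i/2)$ variable divided by its mean. So the $D_i$ are independent, with $ED_i^4=\psi(p_i)/\psi(p_{i-1})\ge1$. Since $k_i/k\le1$,

$$\Big|\prod_iD_i^{k_i/k}\Big|_4\le\prod_i|D_i|_4\le\psi(p_m)^{1/4}\le1+3/n .$$

Fourth, the $i$th term of the sum in $S_m(c)$ is a product of two independent variables. One is chi-squared with $b_i$ degrees of freedom, with $L^4$ norm at most $b_i+3$. The other is $\|\Pi_{i-1}(x-c)\|^2/p_{i-1}$. By the same beta moments, its $L^4$ norm is at most $(1+3/n)\|x-c\|^2/p$. Minkowski's inequality gives

$$\Big|\frac{\bar S}k\Big|_4\le\Big\{1+\frac{3(m+1)}k\Big\}\Big(1+\frac3n\Big)\frac{\tau+\sigma^2}p .$$

Apply Hölder's inequality to (A.6), and use (A.1) and $m\le3h\log d$. We obtain

$$E\rho_m^2\le\exp\Big\{\frac{2(1+\epsilon)K+C\epsilon^{-3}\log d}d\Big\}\frac{\tau+\sigma^2}p.\tag{A.7}$$

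*The last $n$ rows.* Given $\mathcal F_m$, the error $w=\hat x-x$ is the vector in Lemma 4, applied in the range of $\Pi_m$. Here $P=p_m$, $r=\sqrt{p_m}\,r_m$, and $\mathcal V$ is the direction space of $\Pi_mV_m$, of dimension $m'\le m$. Since $P-n=p-d$ and $n\ge2m+2$,

$$E(\|x-\hat x\|^2|\mathcal F_m)\le(p-d)(1+2m/n)^2\rho_m^2 .$$

Finally $m/n\le C\epsilon^{-4}(\log d)/d$, and the theorem follows from (A.7). ∎

**Proof of Lemma 5.** Let $g_1,\dots,g_N$ be independent $N(0,I_p)$ vectors, and let $c$ be uniform on the points $c_i=\sqrt\lambda\,g_i$. We show that the conclusions hold with positive probability. In this proof, $E$ refers to the $g_i$.

Put $\omega^2=2p+8\log N$ and $\bar g_i=g_i1(\|g_i\|\le\omega)$. As $\Pr(\|g_i\|>\omega)\le2^{p/2}e^{-\omega^2/4}\le N^{-2}$, all the $\bar g_i$ equal $g_i$ with probability at least $1-1/N$. Let $\varphi$ be the standard normal density on $\mathbb R^d$, and define

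$$J(B)=\int\Big\|\frac1N\sum_i\Pi_B\bar g_i\,\varphi(y-B^\top c_i)\Big\|\,dy .$$

When no truncation occurs, the norm of the posterior mean of $\Pi_Bc$ given $B^\top X$ is at most $\sqrt\lambda\,\omega$. Its average over $B^\top X$ is $\sqrt\lambda\,J(B)$. Hence $\mathcal N(B)\le\lambda\omega J(B)$.

Fix $B$. Given all the $B^\top g_i$, the vectors $\Pi_B\bar g_i$ are independent and symmetric, with second moments at most $p$. Let $a=1+\delta$. The $\ell_2$ norm is at most the $\ell_a$ norm, so Jensen's inequality gives

$$\begin{aligned}EJ(B)&\le\frac{\sqrt p}N\int E\Big\{\sum_i\varphi^2(y-B^\top c_i)\Big\}^{1/2}dy\\&\le\frac{\sqrt p}N\int\{N\,E\varphi^a(y-B^\top c_1)\}^{1/a}dy=\sqrt p\,\Big\{\frac{(1+a\lambda)^{d/2}}N\Big\}^{1-1/a}.\end{aligned}$$

The last step is a Gaussian integral. Since $1+a\lambda\le(1+\lambda)^a$, the term in braces is at most $N^{-\delta^2}$. Therefore $EJ(B)\le\sqrt p\,N^{-\delta^3/2}$.

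Changing one $g_i$ changes $J(B)$ by at most $2\omega/N$. The bounded differences inequality (McDiarmid (1989)) gives

$$\Pr\{J(B)>EJ(B)+\omega N^{-1/4}\}\le e^{-\sqrt N/2}.$$

Next, $\int|\varphi(y-z)-\varphi(y-z')|dy\le\|z-z'\|$ and $\sqrt\lambda\le N$, so

$$|J(B)-J(B')|\le(2\omega+\sqrt\lambda\,\omega^2)\|B-B'\|_{\rm op}\le2N\omega^2\|B-B'\|_{\rm op}.$$

The matrices with orthonormal columns have an $N^{-2}$-net in operator norm with at most $(3N^2)^{pd}$ elements. For $N\ge p^{C_\delta}$ we have $(3N^2)^{pd}e^{-\sqrt N/2}\le1/4$. Thus, with probability at least $3/4-1/N$,

$$\sup_B\mathcal N(B)\le\lambda\omega\big(\sqrt p\,N^{-\delta^3/2}+\omega N^{-1/4}+2\omega^2/N\big)\le4\lambda\omega^3N^{-\delta^3/2}\le\zeta\lambda,$$

provided $C_\delta$ is large.

Finally, $\Sigma=I+\lambda\hat\Sigma$, where $\hat\Sigma$ is the empirical covariance matrix of the $g_i$. In Frobenius norm,

$$E\|\hat\Sigma-I\|_F\le\sqrt{p(p+1)/N}+p/N .$$

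For large $C_\delta$, Markov's inequality gives $\|\hat\Sigma-I\|_{\rm op}\le\zeta$ with probability at least $3/4$. The two events intersect. ∎

**Proof of Theorem 1.** (a) Given $N$ code points, let $\pi$ be uniform on them. Apply Theorem 3 with $\nu$ the point mass at the code point nearest to $x$, so that $K(\nu,\pi)\le\log N$. Integrate over the law of $X$, taken independent of $A$. For each fixed $A$, the error of $E(X|AX)$ is at most that of any randomized reconstruction from $AX$. The row space of $A$ is uniformly distributed. Let $\tau\to0$ and take the infimum over the code points.

(b) Apply Lemma 5 with $\delta=\epsilon/2$ and $1+\lambda=N^{2(1-\delta)/d}$. Take $C_\epsilon$ so large that $2\zeta\le\delta$. By (5.1), for every $B$,

$$\begin{aligned}\mathcal E(B)&\ge(p-d)\{1+(1-\zeta)\lambda\}-\zeta\lambda\ge(p-d)\{1+(1-\delta)\lambda\}\\&\ge(p-d)(1+\lambda)^{1-\delta}\ge(p-d)N^{2(1-\epsilon)/d}.\end{aligned}$$

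Since $Q_N(X)\le p$, (b) follows. In the regime of (2.2), $\log d=o(\log N)$, so (a) and (b) give (2.2). ∎

**Proof of Theorem 2.** (a) For the upper bound, note that $d^*\le p$, and let $d\ge C\sqrt{\min(p,N)\log N}$. Given $N$ code points, let $X'$ be the projection of $X$ onto the span of their differences, and let $X''=X-X'$. This span has dimension $p'\le\min(p,N)$. All the code points have the same component $c''$ orthogonal to it. Hence

$$E\min_i\|X-c_i\|^2\ge Q_N(X')+E\|X''-c''\|^2,\qquad M_d(X)\le M_d(X')+E\|X''-c''\|^2 .$$

If $d\ge p'$, then $M_d(X')=0$. Otherwise $\log d\le\log N$, and Theorem 1(a) with $\epsilon=1$ gives

$$M_d(X')\le\exp\{-d/p'+C_1(\log N)/d\}\,Q_N(X')\le Q_N(X').$$

Taking the infimum over the code points yields $M_d(X)\le Q_N(X)$.

For the lower bound, let $\bar p=\min(p,N/2)$. If $\bar p<8$, the claim follows from $d^*\ge1$. Otherwise let $l$ be the largest integer in $[1,\bar p/8]$ with $(2\bar p/l)^l\le N$. Put $t=\lfloor\bar p/l\rfloor\ge8$, $\tilde p=lt$ and $\tilde N=(2t)^l$. Then $\bar p/2\le\tilde p\le p$ and $\tilde N\le N$.

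If $l+1>\bar p/8$, then $\log\tilde N\ge l\ge\bar p/16$. If not, the maximality of $l$ gives $\log N\le2l\log(4t)\le4\log\tilde N$. Embed Example 1 in $\mathbb R^p$ by adding zero coordinates. It shows that

$$d^*(p,N)\ge\min\Big\{\frac{\tilde p}4,\ \sqrt{\frac{\tilde p\log\tilde N}8}\Big\}\ge C^{-1}\min\{\bar p,\sqrt{\bar p\log N}\},$$

which is the required bound.

(b) Let $\phi(t)=-t\log(1-t/p)$, so that $\phi(d_0)=2\log N$. The function $\phi(t)/t^2$ is increasing. Also $\phi(t)\le2t^2/p$ for $t\le p/2$, so $d_0\to\infty$. Fix $\epsilon\in(0,1)$.

Take $d=\lceil(1+\epsilon)d_0\rceil$. If $d\ge p$, then $d^*\le d$. Otherwise, eventually,

$$\phi(d)\ge2(1+\epsilon)^2\log N\ge2(1+\epsilon)\log N+C\epsilon^{-4}\log d .$$

The factor in (2.1) is then at most one, and again $d^*\le d$.

Now take $d=\lfloor(1-\epsilon)d_0\rfloor$. Then $\phi(d)\le2(1-\epsilon)^2\log N<2(1-\epsilon)\log N$. The factor in Theorem 1(b) exceeds one, so eventually $d^*>d$.

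If $\log N=o(p)$, then $\phi(t)\ge t^2/p$ gives $d_0=o(p)$. Hence $2\log N=\phi(d_0)\sim d_0^2/p$. ∎

**Proof of Corollary 1.** Assume $d<p$. For large $C_\epsilon$, the condition on $d$ implies $d\ge C\epsilon^{-5}$.

In case (i), the unit ball has a net of mesh $\sqrt{e_0}/(2pL)$ with $N\le e^{K_0}$ points. Using its image under $f$ as the code, Minkowski's inequality gives

$$Q_N(X)\le\{1+1/(2p)\}^2e_0\le e^{1/d}e_0 .$$

Apply (2.1). In case (ii), apply Theorem 3 to the images of $\pi_0$ and $\nu_x$ under $f$, whose divergence is at most $K_0$. Then integrate as in the proof of Theorem 1(a). In both cases,

$$M_d(X)\le e_0\exp\Big\{-\frac dp+\frac{2(1+\epsilon)K_0+C\epsilon^{-4}\log p+1}d\Big\}\le e_0 .\qquad∎$$

**Proof of Theorem 4.** Apply Lemma 5 with $d=1$, $\delta=1/2$, $\lambda=p$ and $N=p^{C_1}$, where the integer $C_1$ is large enough for the lemma and for $\zeta\le p^{-4}$. The eigenvalues of $\Sigma$ lie between $\lambda_-=1+(1-\zeta)p\ge p$ and $\lambda_+=1+(1+\zeta)p$.

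For (a), Theorem 1(a) with $\epsilon=1$ and $d=\lfloor C\log p\rfloor$ gives $M_d(X)\le2Q_N(X)\le2p$ when $C$ is large. Also $\mathrm{tr}\,\Sigma\ge p^2$.

For (b), let $L_0=I$, $L_j=L_{j-1}(I-\beta_j\beta_j^\top)$ and $U_j=R_j-L_jX$. Then $U_0=0$ and

$$U_j=U_{j-1}-E(U_{j-1}|\beta_j^\top X)-L_{j-1}\{E(X|\beta_j^\top X)-\beta_j\beta_j^\top X\}.$$

Subtracting a conditional expectation does not increase the $L^2$ norm, and $\|L_{j-1}\|_{\rm op}\le1$. By Lemma 5, $(E\|U_j\|^2)^{1/2}\le j\sqrt{\zeta p}$.

The matrix $L_j$ fixes every vector orthogonal to $\beta_1,\dots,\beta_j$, so $E\|L_jX\|^2\ge(p-j)\lambda_-$. Using $\{\max(a-b,0)\}^2\ge a^2-2ab$ for $a,b\ge0$, we obtain

$$\frac{E\|R_j\|^2}{\mathrm{tr}\,\Sigma}\ge\frac{(p-j)\lambda_--2p\sqrt{p\lambda_-}\sqrt{\zeta p}}{p\lambda_+}\ge1-\frac jp-2\zeta-2\sqrt{p\zeta}\ge1-\frac{j+1}p$$

for $p\ge5$. ∎
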